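# SET PROPAGATION AND THE LIMITING ERROR OF THE GENERALIZED PAV ALGORITHM IN TWO EXPLANATORY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Pool-Adjacent-Violators algorithm (GPAV) solves the monotonic regression problem approximately, in one pass through the data. Burdakov, Grimvall and Sysoev conjectured that its accuracy depends on how well the order of this pass agrees with the level sets of the response function $f$. We prove an exact worst-case form of this hypothesis for continuous $f$, for two explanatory variables drawn from a positive continuous density on a square, and for sortings that follow a smooth increasing score $g$. Four of the seven sortings recommended by those authors are of this kind. The worst limiting mean square error, over centered i.i.d. errors of finite variance, equals the squared $L^2$ distance from $f$ to the nondecreasing functions of $g$. If $f$ is continuously differentiable and this distance is positive, a bounded, strongly skewed error distribution makes GPAV inconsistent at every noise level. For normal and double-exponential errors, we prove inconsistency when a level curve of $f$ is sufficiently steep.

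*Mathematics subject classification:* 62G08, 90C20, 60K35, 65C60.

*Key words:* Monotonic regression, Pool-adjacent-violators algorithm, Topological order, Set propagation, Consistency.

## 1. Introduction

Let $X_1,\dots,X_n$ be points in the plane, with the component-wise partial order $\preceq$, and let $Y_1,\dots,Y_n$ be the responses observed at them. The monotonic regression (MR) problem with unit weights is

$$\min\ \varphi(u)=\sum_{i=1}^n(u_i-Y_i)^2\quad\text{s.t.}\quad u_i\le u_j\ \text{ whenever } X_i\preceq X_j. \tag{1.1}$$

Its solution $u^*$ is the standard estimate of a monotonic function $f$ in the model

$$Y_i=f(X_i)+\varepsilon_i. \tag{1.2}$$

For completely ordered data, (1.1) is solved by the PAV algorithm [1, 2]. For partial orders there are partitioning and interior point methods [10, 11]. The consistency of $u^*$ is classical [9], and rates are known both for $u^*$ [8] and for block estimators [7]. These results do not apply to the GPAV algorithm [4], a simple one-pass method that also underlies the large-scale method of [12]. GPAV never splits a block it has pooled, so its output depends on the order of the observations.

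The closest earlier work is that of Burdakov, Grimvall and Sysoev [3]. They proved that some order yields $u^*$, tested eight sortings with two explanatory variables, and recommended seven. They called the growth of the set of treated points *set propagation*, and put forward the hypothesis that a sorting is the more accurate, the more its set propagation resembles that of the level sets of $f$. We know of no published proof of this hypothesis.

We study it for random points in a square and for sortings that follow a smooth increasing score $g$. These include (SumComp), (SumOrd), (NumPred) and (NumSucc) of [3]. Let $f$ be continuous, and let $f_g$ be its $L^2$ projection on the nondecreasing functions of $g$. Our main result is that

$$\text{the worst limiting mean square error of GPAV equals }\ \|f-f_g\|^2, \tag{1.3}$$

the worst case being taken over all centered i.i.d. errors of finite variance. The same formula holds for $(\varphi(u)-\varphi(u^*))/n$. Thus GPAV is consistent for all such errors if and only if $f$ is a nondecreasing function of $g$. In the worst case, it learns no more than a monotonic regression on the single variable $g(X)$.

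Section 2 contains the assumptions and the basic properties of GPAV. The upper bound in (1.3) is proved in Section 3. In Section 4, we develop tools for following the blocks as they spread across the level curves of $f$. Section 5 gives the lower bound, which uses strongly skewed errors. It also shows that, for smooth $f\ne f_g$, inconsistency persists at arbitrarily small error variance. Section 6 treats normal and double-exponential errors when $f$ has a steep level curve. Conclusions are drawn in Section 7.

## 2. GPAV Algorithm and Smooth Sortings

We number the observations, or *nodes*, in the topological order in which they are treated. We write $i\prec j$ if $X_i\preceq X_j$ and $i\ne j$. A set of nodes is *connected* if any two of its nodes are joined by a sequence within it whose consecutive members are comparable.

At iteration $k$, GPAV creates the block $\{k\}$. The *value* of a block is the mean of its responses. Another block is *adjacent* to the current one if it contains an immediate predecessor of one of its nodes. As long as some adjacent block has a value at least as large as the current value, the current block absorbs an adjacent block of largest value.

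Let $u_i^k$ be the value of node $i\le k$ after iteration $k$, and let $u=u^n$. Denote by $A_k(i)$ the smallest upper set of $\{1,\dots,k\}$ that contains $i$ and is a union of the blocks existing after iteration $k$. The next lemma is largely contained in [3, Section 2].

**Lemma 2.1.**

(i) *The vector $u^k$ is monotonic, and the blocks are connected.*

(ii) *We have $Y_k\le u_k^k$, and $u_k^k\le u_i^{k-1}$ for every node $i$ absorbed at iteration $k$. Hence values never increase.*

(iii) *If $i\prec k$ and $u_k^k<u_i^{k-1}$, then $i$ is absorbed at iteration $k$.*

(iv) *The set $A_k(i)$ is connected and grows with $k$, and $u^k\ge u_i^k$ on it. If $i$ is absorbed at iteration $k$, then $A_{k-1}(i)$ contains a predecessor of $k$.*

*Proof.* Assume inductively that values strictly increase along the edges between distinct blocks. A block that becomes adjacent through an absorption then has a smaller value than the block just absorbed. So the absorbed values are nonincreasing, while the current value rises from $Y_k$ and never exceeds the last absorbed value. This gives (ii). The stopping rule and (ii) restore the induction hypothesis, and (i) and (iii) follow. For the last assertion of (iv), note that each absorbed block contains a predecessor of $k$ or of a node absorbed earlier in the iteration. The rest is immediate. □

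Throughout, the $X_i$ are i.i.d. with a continuous positive density $\rho$ on a closed square $\Omega$. The function $f$ is continuous and monotonic, with $|f|\le F$. The errors are i.i.d., independent of the points, centered and of finite variance. We write $\|\cdot\|$ for the norm of $L^2(\rho)$, and $\langle v,v'\rangle_n=n^{-1}\sum_i v_iv_i'$, with norm $\|\cdot\|_n$. GPAV is *consistent* if $\|u-f\|_n\to0$ in probability. Distances between points are measured in the maximum norm.

A *score* is a continuous function $g$ on $\Omega$ with continuous positive partial derivatives in the interior. For a topological order determined by the points alone, put

$$\Delta_n(d)=\sqrt n\,\max\{g(X_i)-g(X_j):\ i\le j,\ |X_i-X_j|\le d\}.$$

We assume that the sorting *follows* $g$. This means that $\Delta_n(\infty)$ is bounded in probability, and that $\Delta_n(d_n)\to0$ in probability whenever $d_n\to0$.

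| sorting | criterion | score $g(x)$ |
|---|---|---|
| (SumComp) | sum of components | $x_1+x_2$ |
| (SumOrd) | sum of ranks | sum of the marginal distribution functions |
| (NumPred) | number of predecessors | $P(X\preceq x)$ |
| (NumSucc) | minus the number of successors | $-P(X\succeq x)$ |

For the first sorting, $\Delta_n=0$. The others sort by the empirical version $g_n$ of $g$. They follow $g$ because $\sqrt n(g_n-g)$ is bounded in probability and asymptotically equicontinuous, by Donsker's theorem [13].

Finally, let $f_g=h\circ g$ be the projection of $f$ on the closed convex cone of nondecreasing functions of $g$ in $L^2(\rho)$. Truncation shows that we may take $|h|\le F$.

## 3. Upper Bound for the Error

The classical partial sum inequality for PAV [2] remains true for GPAV.

**Lemma 3.1.** *If $v_1\le\dots\le v_n$, then $\langle Y-u,v-u\rangle_n\le0$.*

*Proof.* Since values are block means and never increase,

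$$\sum_{i\le k}(Y_i-u_i)=\sum_{i\le k}(u_i^k-u_i)\ge0, \tag{3.1}$$

with equality for $k=n$. Summation by parts gives $\langle Y-u,v\rangle_n\le0$. Summation over the final blocks gives $\langle Y-u,u\rangle_n=0$. □

**Theorem 3.1.** *Under the assumptions of Section 2,*

$$\|u-f\|_n^2+\|u-f_g\|_n^2\le\|f-f_g\|^2+o_P(1), \tag{3.2}$$

$$(\varphi(u)-\varphi(u^*))/n=\|u-f\|_n^2+o_P(1). \tag{3.3}$$

*Proof.* Rounding on a grid shows that the monotonic functions bounded by $F+1$ have finite $L^1(\rho)$ bracketing numbers. The uniform law of large numbers [13] therefore holds for them, for their pairwise products, and for their products with the error.

The set $U=\{i:u_i>F+1\}$ is an upper set and a union of blocks, so $|U|\le\sum_U\varepsilon_i=o_P(n)$. By Jensen's inequality and the finiteness of the variance, $\sum_Uu_i^2\le\sum_UY_i^2=o_P(n)$. The values below $-F-1$ are treated likewise. Thus the truncation $\bar u$ of $u$ to $[-F-1,F+1]$ satisfies $\|u-\bar u\|_n=o_P(1)$. It follows that $\langle\varepsilon,u\rangle_n=o_P(1)$ and

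$$\varphi(u)/n=\|\varepsilon\|_n^2+\|u-f\|_n^2+o_P(1).$$

The same argument applies to $u^*$, whose values are also block means. Since $\varphi(u^*)\le\varphi(f)$, we obtain $\|u^*-f\|_n=o_P(1)$ and (3.3).

Now take $v_i=h(\max_{j\le i}g(X_j))$. The sorting follows $g$, and $g(X)$ has no atoms, so $\|v-f_g\|_n=o_P(1)$. Lemma 3.1 yields

$$\langle u-f,u-f_g\rangle_n\le o_P(1), \tag{3.4}$$

which gives (3.2). □

## 4. Spreading of the Blocks

By Lemma 2.1, every node of $A_k(o)$ ends with a value at least $u_o$. If this set crosses the level curves of $f$ in the decreasing direction, the error can never be repaired. We now prepare estimates of its speed.

Fix interior points $a,b$ with $g(a)<g(b)$ and $b_1<a_1$. Choose closed rectangles $R_0\subset R\subset R^+\subset\Omega$, with $a,b$ interior to $R_0$ and $R$ interior to $\Omega$, and an integer $\Lambda$ such that

- $\rho\in[1/\Lambda,\Lambda]$ on $\Omega$;
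- $\partial_1g,\ \partial_2g,\ \rho/\partial_2g\in[1/\Lambda,\Lambda]$ on $R$;
- $\operatorname{diam}R^+\le\Lambda\operatorname{dist}(R_0,\partial R)$.

We take $R^+=\Omega$, except in the proof of Theorem 5.2. Fix $\Delta\ge1$ and consider only samples with $\Delta_n(\infty)\le\Delta$. A statement holds *with high probability* (w.h.p.) if the probability that this bound holds and the statement fails tends to zero.

We use the *position* $z=\sqrt n\,x_1$ and the *time* $t=\sqrt n\,g(x)$ as coordinates. In these coordinates, the intensity of the nodes in $R$ lies in $[1/\Lambda,\Lambda]$. For points of $R$, the mean value theorem gives

$$0\le\Lambda(z'-z)\le t'-t\ \Longrightarrow\ x\preceq x'\ \Longrightarrow\ 0\le z'-z\le\Lambda(t'-t). \tag{4.1}$$

Let $k(t)$ be the largest $k$ with $t_1,\dots,t_k\le t$. Every node of time at most $t-\Delta$ has been treated by iteration $k(t)$.

**Lemma 4.1.** *Let $\Gamma\subset\{1,\dots,k\}$ be connected, and let $j\notin\Gamma$ be maximal in $\{1,\dots,k\}$. If one coordinate of $X_j$ lies between the extreme values of that coordinate on $\Gamma$, then $j$ has a predecessor in $\Gamma$.*

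*Proof.* Coordinates are almost surely distinct. Taking the first coordinate, say, we find $i\prec i'$ in $\Gamma$ with $X_{i1}<X_{j1}<X_{i'1}$. Maximality of $j$ gives $X_{j2}>X_{i'2}>X_{i2}$, so $i\prec j$. □

Let $[t^-,t^+]$ be the middle third of $[\sqrt n\,g(a),\sqrt n\,g(b)]$, and let $S=t^+-t^-$. Let $o$ be the first node in $a+[0,n^{-1/4}]^2$; it exists w.h.p. Define

$$e_k(i)=\min\{z_j:j\in A_k(i)\},\qquad\zeta_k=e_k(o),\qquad\zeta(t)=\max\{\zeta_{k(t)},\sqrt n\,b_1\}.$$

For $t\in[t^-,t^+]$, we call the point $(\zeta(t),t)$ the *tip*. For large $n$, it lies in $R_0$ and moves to the left by at most $VS$ in total, where $V$ is any constant exceeding $3(a_1-b_1)/(g(b)-g(a))$.

For fixed $D$, large $n$ and $k(t^-)<k\le k(t^+)$,

$$\zeta_{k-1}\le z_k\le z_o+D\quad\Longrightarrow\quad k\in A_k(o). \tag{4.2}$$

If $z_k\le z_o$, this is Lemma 4.1. Otherwise $o\prec k$, since $X_{k2}\le X_{o2}$ would force $g(X_k)\le g(a)+o(1)$.

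Let $E$ be the event that $\Delta_n(\infty)\le\Delta$ and $\zeta(t^+)>\sqrt n\,b_1$. If the tip does reach $\sqrt n\,b_1$, then $A_{k(t^+)}(o)$ contains nodes $i'\prec j'$ with $X_{i'1}\le b_1<X_{j'1}$. Since $g(X_{j'})<g(b)$, we have $X_{i'}\preceq b$. Hence, w.h.p., either $E$ occurs or

$$u_i\le u_j\quad\text{whenever } X_i\preceq a \text{ and } X_j\succeq b. \tag{4.3}$$

If $f(b)<f(a)$, then (4.3) keeps $\|u-f\|_n$ above a positive constant w.h.p. Our task is to show that $E$ is unlikely.

We generate each error from a uniform variable $\omega_i\in(0,1)$. For estimates that concern only the points and the $\omega_i$, we use the Poisson sample of mean size $n$. Returning to size $n$ multiplies probabilities by $O(\sqrt n)$, which is harmless for the exponentially small bounds below.

Given $T$ and $r$, divide $[t^-,t^+]$ into $\lfloor S/T\rfloor$ *windows* $(t_0,t_0+T]$ and a remainder. The nodes of a window are those with $k(t_0)<k\le k(t_0+T)$. Its *base* $z_0$ is $\zeta(t_0)$ rounded up to a multiple of $r$. It is *calm* if the tip moves by at most $10VT$ in it. At most $S/(10T)$ windows are not calm.

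The tip might run through atypical parts of the sample. The next two lemmas limit this effect.

**Lemma 4.2.** *Suppose that, for each window and each possible base, an event is given that depends only on the sample at times in $(t_0-T,t_0+T]$ and has Poisson probability at most $\pi$. If $\pi$ is small enough in terms of an upper bound for $VT/r$, then w.h.p. the event at the actual base occurs in at most one tenth of the windows.*

*Proof.* With $W$ windows, there are at most $2^{W+VS/r+2}$ possible nonincreasing sequences of bases. For a fixed sequence, alternate windows are independent, so the failure probability is at most $2^W\pi^{W/20}$. Sum over the sequences. □

Fix $q\in(0,1]$ and call node $i$ a *sink* if $\omega_i\le q$. Let $\sigma(\Gamma)$ be the number of sinks in $\Gamma$. A *$k$-cluster* is a connected set $\Gamma\subset\{1,\dots,k\}$, located in $R^+$, that contains

- every node lying between two of its nodes in the partial order;
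- every node $j\le k$ in $R$ that has a predecessor in $\Gamma$.

When $R^+=\Omega$, every connected upper set of $\{1,\dots,k\}$ is a $k$-cluster.

Let $\mu_i=\mu(\omega_i)\ge0$ have a finite exponential moment. Given $D$ and $B$, call $t\in[t^-,t^+]$ *irregular* if, for some $k$ with $|t_k-t|\le D$, a $k$-cluster $\Gamma$ has a node within $(z,t)$-distance $D$ of the tip and satisfies

$$\sum_{i\in\Gamma}\mu_i>B(1+\sigma(\Gamma)). \tag{4.4}$$

**Lemma 4.3.** *There is $B$, depending only on $\Lambda,V,\Delta,D,q$ and the function $\mu$, such that w.h.p. the irregular times have measure at most $S/10$.*

*Proof.* We use the counting of lattice animals, as in [6]. Constants $c,C,C_l$ depend only on $\Lambda$ and $\mu$. Divide $\Omega$ into equal square cells of side $(\beta+o(1))/\sqrt n$, with $\beta\ge D$ to be chosen. Cells that touch are *neighbors*, and a connected set of cells is an *animal*.

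A cell is *rich* if it contains a sink and, in case it lies in $R$ at least three cells from $\partial R$, has one further property. For every time $t$ attained on the cell, the cell or a neighbor must contain a sink of time in $[t-\Delta-3,t-\Delta)$ with no successor of time at most $t+\Delta$. For $t=t_k$, such a sink is maximal in $\{1,\dots,k\}$. Give a cell $Q$ the weight

$$w(Q)=\mathbf 1\{Q\text{ is not rich}\}+\Big(\beta^{-2}\sum_{X_i\in Q}\mu_i-2\Lambda\,\mathbb E\mu_1\Big)_+.$$

*Step 1: large animals are light.* The probability that a cell is rich tends to one uniformly as $\beta\to\infty$. Indeed, there are $O(\beta)$ unit intervals of $t$ to consider. For each of them, (4.1) provides order $\beta$ disjoint bounded regions, and each region has a fixed positive chance of supplying the required sink. The exponential formula for Poisson sums now shows that, for any fixed $\chi$, we have $\mathbb Ee^{\chi w(Q)}\le2$ once $\beta$ is large.

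For large $\beta$, the weight of a cell is determined by the $5\times5$ array of cells around it. Split the cells into 25 independent classes and apply Hölder's inequality. An animal of $m$ cells then has weight above $\alpha m$ with probability at most $2^me^{-\chi\alpha m/25}$. The number of such animals is $O(nC^m)$. Hence, given $\alpha>0$, we can choose $\beta$ so that w.h.p.

$$w(\mathcal C)\le\alpha|\mathcal C|\quad\text{for all animals with }|\mathcal C|\ge n^{1/4}. \tag{4.5}$$

*Step 2: an irregular time gives a heavy animal.* Take $t,k,\Gamma$ as in (4.4), and put

$$H=\{x:\ X_i\preceq x\preceq X_j\text{ for some }i,j\in\Gamma\}.$$

This set is connected and order-convex, and all nodes in it belong to $\Gamma$. Suppose that it meets $m$ cells. Let $d$ be the larger of the numbers of rows and columns it meets, say the number of columns.

In $R$, the curve of time $t_k$ has slope between $-\Lambda^2$ and $-\Lambda^{-2}$. It passes within $C$ cells of the tip, and $\Gamma$ has a node within $C$ cells of the tip. We also have $\operatorname{diam}H\le\Lambda\operatorname{dist}(R_0,\partial R)$. So this curve has an arc that starts near the tip, stays at least four cells from $\partial R$, and meets at most $Cd$ cells, while crossing at least $cd-C$ columns that lie, with their neighboring columns, within the horizontal range of $\Gamma$.

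Let $\mathcal C$ consist of the cells meeting $H$ or this arc, together with at most $C$ cells joining both to the cell of the tip. On each ascending diagonal of cells, all but two of the cells meeting $H$ are contained in $H$. Moreover, by Lemma 4.1, a rich cell of the arc in one of the selected columns supplies a sink of $\Gamma$. These two observations give

$$m\le4d+\sigma(\Gamma)+w(\mathcal C),\qquad cd-C\le3\sigma(\Gamma)+w(\mathcal C).$$

Consequently, both $|\mathcal C|$ and $\beta^{-2}\sum_\Gamma\mu_i$ are at most $C_1(1+\sigma(\Gamma)+w(\mathcal C))$. Set $B=2C_1\beta^2$. Then (4.4) implies $w(\mathcal C)>1+\sigma(\Gamma)$, and so

$$|\mathcal C|\le2C_1w(\mathcal C). \tag{4.6}$$

*Step 3: covering.* Enclose each such animal in the ball of radius $|\mathcal C|$ cells about its tip cell. Choose disjoint balls, with animals $\mathcal C_l$, whose triples cover all these balls. The irregular times have measure at most $C\beta\sum_l|\mathcal C_l|$.

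The path of the tip, with its jumps filled in, meets an animal $\mathcal P$ with $n^{1/4}\le|\mathcal P|\le C(1+V)S/\beta$. Apply (4.5) to the union of $\mathcal P$ and the $\mathcal C_l$. If $\alpha\le1/(4C_1)$, then (4.6) gives $\sum_l|\mathcal C_l|\le4C_1\alpha|\mathcal P|$. The measure is thus at most $C_2\alpha(1+V)S$, and it remains to take $\alpha$ small. □

## 5. Worst-Case Error Distributions

Let $Z$ be uniform on $[0,1]$ or standard normal, and consider the errors

$$\varepsilon^{(s)}=\mathbb Ee^{sZ}-e^{sZ},\qquad s>0. \tag{5.1}$$

They are bounded in the first case and reflected lognormal in the second.

**Lemma 5.1.** *For every $\eta\in(0,1)$ there is $s_0$, depending only on $\eta,\Lambda,V,\Delta,F$, such that $\limsup_nP(E)\le2\eta$ under the errors (5.1) with $s\ge s_0$.*

The idea is that nodes at distance about $r$ from the tip add a fixed amount to its speed, whatever the scale $r$. Such a node can cause a jump of some length $\ell$ with probability at least of order $1/(r\ell)$. We have almost no control over $\ell$, but it cancels in the expected jump. The accumulation of obstacles over many scales is reminiscent of directed fractal percolation [5].

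*Proof.* GPAV commutes with adding a constant to all responses. We may therefore write $Y_i=f(X_i)-\xi(\omega_i)$, where $\xi(\omega)$ is the upper $\omega$-quantile of $e^{sZ}$. The function

$$\theta(\omega)=-F-\xi(\omega)$$

is increasing, and $Y_i\ge\theta(\omega_i)$.

We use $J$ scales $r=r_1,5r_1,\dots,5^{J-1}r_1=r_J$. At scale $r$, the windows have length $T=(7\Lambda+2)r$. Put $M=\lceil10V(7\Lambda+2)\rceil+5$. The other constants are chosen in the order $\gamma,J,r_1,D,q,B,s_0$. The values of $\gamma\in(0,1)$ and $J$, specified in Steps 3 and 5, depend only on $\eta,\Lambda,V$. We take $r_1\ge2M\Delta$.

*Step 1: local properties of the sample.* We require three properties of a window with base $z_0$.

(a) When $[z_0-Mr,z_0+5r]\times(t_0,t_0+T]$ is divided into boxes of width $r$ and height $r/(2M)$, each box contains at least $r^2/(4\Lambda M)$ nodes.

(b) For every $\ell=2^mr\le2D$, $m\ge0$, and every interval $I\subset[t_0-\Delta,t_0+T]$, the set $[z_0-\ell,z_0]\times I$ contains at most $2\Lambda\ell(|I|+2r2^{-m/2})$ nodes.

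(c) For some $L$ with $\max(Mr,T)\le L\le D/3$, there are two *barrier nodes* $j^\pm$ with positions in $z_0\pm[L,2L]$, times in $[t_0-\Delta-1,t_0-\Delta]$, and $\omega_{j^\pm}\le1/L$. They have no successors of time at most $t_0+T$. All nodes in $[z_0-2L,z_0+2L]\times(t_0-\Delta,t_0+T]$ have $\omega>2/L$.

For large $r_1$, properties (a) and (b) have Poisson probability close to one, uniformly in $D$. For (b), cut time into intervals of length $r2^{-m/2}$; the failure probability is at most $\sum_mC2^{m/2}\exp(-cr^22^{m/2})$.

For (c), take a rapidly increasing sequence $L_1,L_2,\dots$, and for $L=L_l$ impose the last requirement only where $|z-z_0|>3L_{l-1}$. The resulting events depend on the disjoint regions $3L_{l-1}<|z-z_0|\le3L_l$, so they are independent.

Their probabilities have a positive lower bound independent of $l$. Indeed, the nodes of such a region with $\omega\le2/L_l$, at the relevant times, have bounded expected number. With probability bounded below, there are exactly two of them, located and marked as required. By (4.1), the regions that must then be empty have bounded area.

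The omitted part of the requirement fails with probability $O(TL_{l-1}/L_l)$. Thus (c) has probability close to one when $D$ is large. By Lemma 4.2, w.h.p. at least nine tenths of the windows at each scale satisfy (a)–(c).

*Step 2: a low response produces a low value.* Put $q=\gamma/(2r_JD)$, and take $B$ from Lemma 4.3 with $\mu=1$. For all sufficiently large $s$,

$$\xi(\omega/2)>3B(2F+\xi(\omega))\qquad(2q\le\omega\le1/4). \tag{5.2}$$

Let node $k$ lie within distance $D$ of the tip at a regular time, and let $2q\le\omega\le1/4$. We claim that, with the earlier data held fixed,

$$\text{every choice of }\omega_k\le\omega/2\text{ gives }u_k^k<\theta(\omega). \tag{5.3}$$

Let $\Gamma$ be the connected component of $k$ in $\{k\}\cup\{i<k:u_i^{k-1}\ge\theta(\omega)\}$. It is a $k$-cluster and does not depend on $\omega_k$. The set $\Gamma\setminus\{k\}$ is a union of blocks of value at least $\theta(\omega)$. If this set contains $\sigma'$ sinks, then summing its responses gives

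$$\sigma'\xi(q)\le(2F+\xi(\omega))|\Gamma|\le(2F+\xi(\omega))B(2+\sigma').$$

By (5.2), $\sigma'=0$, and hence $|\Gamma|\le2B$. If $u_k^k\ge\theta(\omega)$, the new block lies in $\Gamma$ by Lemma 2.1. For $\omega_k\le\omega/2$, its value is then at most $F-\xi(\omega/2)/(2B)<\theta(\omega)$. This contradiction proves (5.3).

*Step 3: probes.* Let $\mathcal F_k$ be generated by all the points and by $\omega_1,\dots,\omega_k$. Consider a window satisfying (a) and (b). Take the first node of each bottom box in $[z_0-Mr,z_0-r]$, and call these nodes *probes*. All of this is $\mathcal F_{k(t_0)}$-measurable.

For a probe $\nu$, put $\ell_j=z_0-z_\nu$ if $j<\nu$, and $\ell_j=z_0-e_j(\nu)$ otherwise. This sequence is nondecreasing, adapted and at least $r$. A node $j$ of the window is *exposed* if

$$\ell_{j-1}\le D\quad\text{and}\quad z_0-\ell_{j-1}\le z_j\le z_0.$$

The probe is *unlucky* if some exposed node has $\omega_j\le\gamma/(r\ell_{j-1})$.

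Group the exposed nodes by the smallest $m$ with $\ell_{j-1}\le2^mr$. There are boundedly many groups, they are treated one after another, and their points lie within $O(n^{-1/2})$ of each other. Recall that $\Delta_n(d_n)\to0$. Outside an event of vanishing probability that depends only on the points, the time intervals $I_m$ spanned by the groups therefore have total length at most $T+\Delta+1\le2T$. By (b),

$$\sum_{j\text{ exposed}}\frac1{\ell_{j-1}}\le\sum_m4\Lambda\big(|I_m|+2r2^{-m/2}\big)\le C_\Lambda r,$$

where $C_\Lambda\ge1$ depends only on $\Lambda$. Exposure of $j$ is $\mathcal F_{j-1}$-measurable. So a probe is unlucky with conditional probability at most $C_\Lambda\gamma$.

Set $\gamma=\eta/(6MC_\Lambda)$. By Markov's inequality, except with probability $\eta+o(1)$, the windows with an unlucky probe have total length at most $JS/6$, summed over all scales.

Call a window *good* if it is calm, contains a regular time, satisfies (a)–(c), and has no unlucky probe. We have shown that, except with probability $\eta+o(1)$,

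$$\text{the good windows of all scales have total length at least }JS/2. \tag{5.4}$$

*Step 4: the value of a probe.* Suppose that $E$ occurs, and consider a probe $\nu$ in a good window. By (5.3), both barrier nodes have values below $\theta(2/L)$ throughout the window.

We show by induction that $u_\nu^j\ge\theta(2/L)$ and that $A_j(\nu)$ lies strictly between the barriers, for $\nu\le j\le k(t_0+T)$. The first assertion implies the second by Lemmas 2.1(iv) and 4.1. It holds for $j=\nu$ by (c). If a later node $j$ absorbs $\nu$, then $i\prec j$ for some $i\in A_{j-1}(\nu)$, so $j$ is to the right of $j^-$. It is also to the left of $j^+$, since otherwise Lemma 4.1 would give $i\prec j^+$. Thus $u_\nu^j\ge Y_j\ge\theta(2/L)$, which completes the induction. In particular, $\ell_j\le D$ throughout the window.

Now let $k>\nu$ be a node of the window with $z_\nu<\zeta_{k-1}$. Let $j<k$ be the last node that absorbed $\nu$, or $j=\nu$ if there is none. Lemma 2.1(iv) gives $z_j\ge z_0-\ell_{j-1}$. Also $z_j\le z_0$, for otherwise (4.2) would put $j$, and with it $\nu$, into $A_j(o)$. So $j$ is exposed. Since $\nu$ is not unlucky,

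$$u_\nu^{k-1}\ge Y_j\ge\theta\big(\gamma/(r\ell_{k-1})\big). \tag{5.5}$$

*Step 5: the expected jumps.* For $k(t^-)<k\le k(t^+)$, define

$$\delta_k=\min(\zeta_{k-1}-\zeta_k,D)\,\mathbf 1\{\zeta_{k-1}>\sqrt n\,b_1\},\qquad p_k=\mathbb E(\delta_k\mid\mathcal F_{k-1}).$$

Since $\sum\delta_k\le VS+D$, we have, for large $n$,

$$P\Big(\sum_kp_k>2VS/\eta\Big)\le\eta. \tag{5.6}$$

Suppose again that $E$ occurs, and take a good window. Divide its last $r$ units of time into $M$ equal intervals. As the window is calm, there is one of them during which the tip stays in some $[\zeta',\zeta'+r]$, with $z_0-(M-4)r\le\zeta'\le z_0$. Choose a probe $\nu$ with position in $[\zeta'-3r,\zeta'-r]$. Choose also a box in the earlier half of that time interval, with positions in $[\zeta'+2r,\zeta'+4r]$.

Every node $k$ of this box is treated during the interval, because $r/(2M)\ge\Delta$. Therefore

$$r\le z_k-\zeta_{k-1}\le4r. \tag{5.7}$$

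By (4.1), $\nu\prec k$, and by (4.2), $k\in A_k(o)$. Write $\ell=\ell_{k-1}$. By (5.3), (5.5) and Lemma 2.1(iii), node $k$ absorbs $\nu$ for every choice of $\omega_k\le\gamma/(2r\ell)$. In that case $A_{k-1}(\nu)\subset A_k(o)$, so

$$\zeta_{k-1}-\zeta_k\ge\max(r,\ell-Mr)\ge\frac{\ell}{M+1}.$$

Since $\ell\le D$, it follows that

$$p_k\ge\frac{\gamma}{2r\ell}\cdot\frac{\ell}{M+1}=\frac{\gamma}{2r(M+1)}.$$

By (a), the window contributes at least $c\gamma T$ to $\sum p_k$, where $c>0$ depends only on $\Lambda$ and $V$. By (5.7), no node is counted at two scales. Thus $E$ and (5.4) together imply $\sum p_k\ge c\gamma JS/2$. Taking $J>4V/(c\gamma\eta)$ and using (5.6) completes the proof. □

**Theorem 5.1.** *Under the assumptions of Section 2, for every $\eta>0$ and all sufficiently large $s$, the errors (5.1) give*

$$\limsup_{n\to\infty}P\big(\|u-f_g\|_n>\eta\big)\le\eta.$$

*Consequently, $\|f-f_g\|^2$ is the smallest number $e$ such that $\|u-f\|_n^2\le e+o_P(1)$ for every centered error distribution of finite variance. The same holds for $(\varphi(u)-\varphi(u^*))/n$, and also when only bounded errors are admitted.*

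*Proof.* Fix $\kappa>0$. Cover $\Omega$, except for a set of probability at most $\kappa$, by finitely many interior squares on each of which $g$ varies by at most $\kappa$. Let $a$ be the upper corner of one square and $b$ the lower corner of another, with $g(a)<g(b)$. Either $a\preceq b$ and (4.3) is automatic, or Lemma 5.1 applies, possibly with the coordinates exchanged.

Choose $\Delta$ and then $s$ large. With probability at least $1-\eta-o(1)$, (4.3) holds for all these pairs. Then $u_i\le u_j$ for all covered nodes with $g(X_i)+3\kappa\le g(X_j)$.

Let $h_n(\tau)$ be the maximum of $-F-1$ and of the truncated values $\bar u_i$ over covered nodes with $g(X_i)\le\tau$. For covered nodes,

$$h_n(g(X_i)-3\kappa)\le\bar u_i\le h_n(g(X_i)).$$

The mean difference between these bounds is at most $2F+2$ times the largest fraction of scores in an interval of length $3\kappa$. As $g(X)$ has no atoms, we obtain $\|u-h_n\circ g\|_n\le\psi(\kappa)+o_P(1)$, where $\psi$ does not depend on $s$ and $\psi(\kappa)\to0$ as $\kappa\to0$.

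The projection property of $f_g$ and the uniform law of large numbers give $\langle f-f_g,h_n\circ g-f_g\rangle_n\le o_P(1)$. Hence

$$\langle f-f_g,u-f_g\rangle_n\le2F\psi(\kappa)+o_P(1).$$

Adding (3.4) yields $\|u-f_g\|_n^2\le2F\psi(\kappa)+o_P(1)$, and a small $\kappa$ gives the first assertion. The others follow from it and Theorem 3.1. □

As an example, take (SumComp), uniform points in $[-2,2]^2$, and $f=\alpha_1x_1+\alpha_2x_2$ with $\alpha_1,\alpha_2\ge0$. Then $f_g=\frac12(\alpha_1+\alpha_2)(x_1+x_2)$, and the worst limiting error is $\frac23(\alpha_1-\alpha_2)^2$.

The errors in Theorem 5.1 have a large variance. Inconsistency itself does not require this.

**Theorem 5.2.** *In addition to the assumptions of Section 2, let $f$ be continuously differentiable in the interior of $\Omega$, with $f\ne f_g$. Then, for all sufficiently large $s$ and every $\lambda>0$, GPAV is inconsistent under the errors $\lambda\varepsilon^{(s)}$.*

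*Proof.* The level curves of $g$ are connected, so $f\ne f_g$ implies that $\nabla f$ and $\nabla g$ are linearly independent at some interior point $a$. Choose a unit vector $v$ with $\nabla g(a)\cdot v>0>\nabla f(a)\cdot v$. By symmetry, assume $v_1<0$. For small $\delta>0$, the point $b=a+\delta v$ satisfies $g(b)>g(a)$ and $f(b)<f(a)$.

Let $Q(m)$ be the square with center $a$ and half-side $m\delta$. Set $R_0=Q(2)$ and $R=Q(3)$. Choose $C_1$ so that $|f-f(a)|$ and $|g-g(a)|$ are at most $(C_1-1)\delta$ on $R$. By the inverse function theorem, choose $C_2\ge4$ so that, in a fixed neighborhood of $a$, the points where both are at most $(C_1+1)\delta$ lie in $Q(C_2-1)$. Set $R^+=Q(C_2)$. For small $\delta$, the constants $C_1,C_2,\Lambda,V$ can be taken independent of $\delta$.

Choose $\Delta$ with $\limsup P(\Delta_n(\infty)>\Delta)\le1/4$. Take the constants of Lemma 5.1 for $\eta=1/4$ and $F=1$. Enlarge $s_0$ so that also $\mathbb E\xi\ge4+\xi(2q)$; this is possible because $\mathbb E\xi\ge q\xi(q)$.

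Given $s\ge s_0$ and $\lambda$, fix $\delta$ so small that $|f-f(a)|\le\lambda$ on $Q(C_2+2)$. GPAV commutes with the transformation $Y\mapsto(Y-f(a))/\lambda-\mathbb E\xi$. On $Q(C_2+2)$, the transformed responses have the form used in Lemma 5.1, with $F=1$.

Suppose that GPAV is consistent. Then (4.3) fails w.h.p., so $\liminf P(E)\ge3/4$. The proof of Lemma 5.1 uses the bound $F$ only on $R$ and on the sets $\Gamma$ of Step 2. It uses $R^+=\Omega$ only to bound the size of these sets. So it suffices to show that w.h.p. each such $\Gamma$ lies in $R$ and has at most $2B$ nodes. That proof then gives $\limsup P(E)\le1/2$, a contradiction.

Consistency and monotonicity imply uniform convergence of the final values on $Q(C_2+2)$. After the transformation, these values are thus at most $2-\mathbb E\xi\le\theta(\omega)-1$ w.h.p. Call $i<k$ *live* if $u_i^{k-1}\ge\theta(\omega)$.

For any fixed $\kappa>0$, w.h.p. and for all $k$ and $\omega\ge2q$, no point $x\in Q(C_2+1)$ with $g(x)\le g(X_k)-\kappa$ dominates a live node. Otherwise a small square above $x$ would contain at least $cn$ live nodes. The sum in (3.1) at iteration $k-1$ would then be at least $cn$, whereas consistency and Kolmogorov's inequality make it $o_P(n)$ uniformly in $k$.

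Taking $\kappa$ small has two consequences. First, live nodes in $Q(C_2+1)$ have scores within $\delta$ of $g(X_k)$. Second, if $i$ is live, $i\prec j\le k$, and one of these two nodes is in $R^+$, then

$$|X_i-X_j|<\delta/(4B). \tag{5.8}$$

For (5.8), apply the preceding paragraph to the points of the segment from $X_i$ to $X_j$.

Let $\Sigma$ be the set of nodes whose final value, in the original units, is within $C_1\delta$ of $f(a)$. It is order-convex, is a union of final blocks, and w.h.p. contains all nodes in $R$. Let $\Gamma'$ be the component of $k$ in $\Gamma\cap\Sigma$. By the choice of $C_2$, every node of $\Gamma'$ in $Q(C_2+1)$ lies in $Q(C_2-1)$. By (5.8) and connectedness, $\Gamma'$ lies in $R^+$.

Thus $\Gamma'$ is a $k$-cluster, and $\Gamma'\setminus\{k\}$ is a union of blocks of live nodes. The calculation of Step 2 gives $|\Gamma'|\le2B$. By (5.8), the nodes of $\Gamma'$ and all live nodes comparable with them are within $\delta/2$ of $X_k$. They therefore lie in $R$, and hence in $\Sigma$. So $\Gamma=\Gamma'$, as required. □

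## 6. Normal and Double-Exponential Errors

For the error distributions used in [3], a single scale already gives the tip a positive speed.

**Theorem 6.1.** *Under the assumptions of Section 2, let the errors be unbounded above, with $\mathbb Ee^{c|\varepsilon_1|}<\infty$ for some $c>0$. Fix $F$ and a closed rectangle $R_0$ interior to $\Omega$. There is $\kappa>0$ such that GPAV is inconsistent for every continuous monotonic $f$ with $|f|\le F$ for which some $a,b$ interior to $R_0$ satisfy*

$$0<a_1-b_1\le\kappa(b_2-a_2),\qquad f(b)<f(a). \tag{6.1}$$

*Proof.* Fix $R$ and $\Lambda$, and choose $\Delta$ with $\limsup P(\Delta_n(\infty)>\Delta)\le1/4$. For small $\kappa$, (6.1) gives $g(a)<g(b)$ and allows $V=7\Lambda\kappa$. By (4.3), it suffices to show that $\limsup P(E)\le1/2$ when $V$ is small.

Put $C_0=\lceil\Lambda(7\Lambda+2\Delta+3)\rceil+5$. A *pattern* at $(z_0,\tau)$ consists of

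- a node $\nu$ in $[z_0-4,z_0-3]\times[\tau,\tau+1]$;
- a node $k$ in $[z_0,z_0+1]\times[\tau+5\Lambda+1,\tau+5\Lambda+2]$;
- no other node in $[z_0-C_0,z_0+C_0]\times[\tau-\Delta,\tau+5\Lambda+2+\Delta]$;
- a *guard* node in each unit square of $[z_0-C_0,z_0+C_0]\times[\tau-\Delta-1,\tau-\Delta)$.

By (4.1), $\nu$ is an immediate predecessor of $k$, and $k$ is the first successor of $\nu$ to be treated. The guards and all other predecessors of $k$ are treated before $\nu$.

Moreover, each such predecessor $i$ lies within a bounded distance of the pattern or precedes a guard. Indeed, if $t_i<\tau-\Delta-1-2\Lambda$, the segment from $X_i$ to $X_k$ attains that time at a point which, by (4.1), is dominated by a guard.

A pattern has Poisson probability bounded below. Take $r=1$, then $T$ large, and assume $V\le1/(10T)$. By Lemma 4.2, w.h.p. at least nine tenths of the windows contain a pattern at their base. Apply Lemma 4.3 with $q=1$, $\mu_i=|\varepsilon_i|$, the bound $1$ in place of $V$, and a sufficiently large $D$. Put $K=F+2B$.

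Call a window *ready* if it contains a pattern at its base and, for its first such pattern,

- $\zeta_{\nu-1}>\max(z_0-2,\sqrt n\,b_1)$;
- $u_i^{\nu-1}\le K$ for all predecessors $i\ne\nu$ of $k$.

On $E$, a calm window with a pattern and a regular time is ready. To see this, note that $A_{\nu-1}(i)$ is a $(\nu-1)$-cluster with a node near the tip. By regularity, its mean response is at most $K$, and this mean bounds $u_i^{\nu-1}$. Hence, on $E$, w.h.p. at least $S/(2T)$ windows are ready.

Readiness is determined before iteration $\nu$. Given readiness, we have $Y_\nu>K\ge Y_k$ with conditional probability at least

$$p=P(\varepsilon_1>K+F)\,P(\varepsilon_1\le0)>0.$$

In that case $\nu$ remains a single-node block until iteration $k$. It is then the adjacent block of largest value and is absorbed. By (4.2), $\zeta_k\le z_0-3<\zeta_{\nu-1}-1$.

This can happen in at most $VS+1$ windows, so the expected number of ready windows is at most $(VS+1)/p$. Markov's inequality gives $\limsup P(E)\le2TV/p$. Since $T$ and $p$ do not depend on $V$, the theorem follows. □

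The nonlinear test function of [3] equals $\sqrt[3]{x_1}+\sqrt[3]{x_2}$ for $x_1\le0\le x_2$. For every $\kappa>0$, it satisfies (6.1) with $a=(0,1)$, $b=(-\delta,1+\delta/\kappa)$ and small $\delta$. So, for uniform points in $[-2,2]^2$, each of (SumComp), (SumOrd), (NumPred) and (NumSucc) is inconsistent for this function, under both normal and double-exponential errors. The same holds for $f=x_1+\alpha_2x_2$ with sufficiently small $\alpha_2\ge0$. The persistent error may be small, so this is compatible with the accuracy observed in [3].

## 7. Conclusions

For two explanatory variables and sortings that follow a smooth score, the set propagation hypothesis holds in an exact worst-case form: the worst limiting error of GPAV is $\|f-f_g\|^2$. For smooth $f$, any disagreement between the level curves of $f$ and $g$ causes inconsistency under suitable bounded errors of arbitrarily small variance. The exact solution of (1.1) is consistent in all these cases, so the loss is due to the algorithm.

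Several questions remain open. For normal errors we have proved inconsistency only under the steepness condition (6.1), and we do not know whether every disagreement suffices. The lower bounds rely on Lemma 4.1, which is specific to two explanatory variables. Finally, the sortings (1stComp), (MinVal), (Hasse1) and (Hasse2) of [3], and normally distributed explanatory variables, lie outside our assumptions.
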